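# Max-Margin ReLU Networks Cannot Ignore Irrelevant Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide two-layer ReLU networks trained with vanishing weight decay approach the max-margin network. This classifier is known to adapt to a few relevant input coordinates when a gap separates the classes. We study its learning curve when there is no gap. For Gaussian inputs in fixed dimension $d\ge4$ and the noiseless label $\operatorname{sign}(x_1)$, we prove that its test error on $n$ samples is $n^{-(d+2)/(3d)}$, up to logarithmic factors. A two-neuron network attains $O(\log n/n)$ on the same task. The same lower bound holds for stripes, cylinders and compact smooth boundaries, however few coordinates they involve, with an upper bound whose exponent differs by $2/(d(d+3))$. The cause is that the few training points near the boundary can be separated cheaply using coordinates that carry no information about the label. Finally, for the label $\operatorname{sign}(x_1)$, a suitable positive weight decay suppresses these coordinates and lowers the error to $n^{-2/3}$, up to logarithmic factors. Maximizing the margin is therefore polynomially harmful even without label noise.

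## 1 Introduction

A standard explanation for the advantage of neural networks over kernel methods is that they learn to disregard irrelevant input directions [2]. For two-layer classifiers, this explanation centers on the *max-margin network*, which has the smallest weights among networks that fit the data with unit margin. It describes the limit of vanishing weight decay [3]. Under convergence and regularity assumptions, it also describes the limit of gradient flow at infinite width [4]. If the classes are a positive distance apart in a low-dimensional projection, its error bound depends on the dimension of that projection [4].

Without such a gap, no network of finite norm separates the classes with unit margin. Paccolat et al. [5] studied gapless *stripe* and *cylinder* models. They argued that training compresses the irrelevant directions by a factor $\sqrt n$, and predicted an error of $n^{-(2d-1)/(3d-2)}$ when one coordinate is relevant. Their prediction concerns hinge-loss training, which stops in finite time, and they did not analyze the max-margin limit. To our knowledge, the learning curve of that limit has not been determined even for a halfspace, nor is it known whether compression survives there.

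We answer both questions using an idea from the study of probing classifiers. Kumar, Tan and Sharma [1], extending [6], showed that a linear max-margin classifier uses unwanted features as soon as they separate the *margin points* of the clean classifier. This happens even when the clean classifier is perfectly accurate. Their proof perturbs the clean classifier so that the margin points gain, while the other points have enough slack to absorb the change.

In their setting the unwanted features are correlated with the label, and the conclusion is that a weight is non-zero. A wide network needs no such correlation, because it can build features that separate any finite set of points. We therefore apply their perturbation to a whole band around the boundary and compute its cost. The gain in margin turns out to be polynomial in $n$, and we show that it forces a polynomial loss in accuracy. We prove:

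- The learning-curve exponent of the max-margin network is $(d+2)/(3d)$ for a halfspace. For the other boundaries in our model it lies between $(d+5)/(3d+9)$ and $(d+2)/(3d)$.
- For a halfspace, the same architecture attains exponent at least $2/3$ with positive weight decay.
- When one coordinate is relevant, the max-margin network compresses the others by at most a polylogarithmic factor.

## 2 Irrelevant coordinates: Background and problem statement

Let $(x^i,y^i)_{i=1}^n$ be independent samples with $y^i=y(x^i)\in\{-1,1\}$. The test error of a function $f$ is $\operatorname{err}(f)=\Pr(y(x)f(x)\le0)$.

**Assumption 2.1 (Gapless smooth boundary).** The input is $x\sim N(0,I_d)$ with $d\ge4$ fixed. The boundary is $\Sigma=\Sigma_0\times\mathbb R^{d-d_\parallel}$, where $1\le d_\parallel\le d$ and $\Sigma_0\subset\mathbb R^{d_\parallel}$ is a non-empty compact $C^\infty$ hypersurface without boundary. For $d_\parallel=1$, this means a finite set. The label is locally constant off $\Sigma$ and changes sign across $\Sigma$.

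The last $d-d_\parallel$ coordinates are independent of the label, and we call them *irrelevant*. The case $d_\parallel=1$ is the stripe model. Its simplest instance, $y(x)=\operatorname{sign}(x_1)$, is *the halfspace*.

**Networks.** Write $\tilde x=(x,1)$ and $\sigma(t)=\max(t,0)$. A network of width $m$ and its weight penalty are
$$f(x)=\sum_{j=1}^m a_j\,\sigma(\theta_j\cdot\tilde x),\qquad \Omega(f)=\frac12\sum_{j=1}^m\big(a_j^2+|\theta_j|^2\big).$$
We also write $\|f\|=\sum_j|a_j||\theta_j|$. Both quantities refer to the given parameters. The function $f$ is $\|f\|$-Lipschitz.

**Assumption 2.2 (Overparameterization).** The width satisfies $m\ge n+1$.

**Definition 2.1 (Trained networks).** A *max-margin network* $f_0$ is any global minimizer of $\Omega(f)$ subject to $y^if(x^i)\ge1$ for all $i$. For $\lambda>0$, the network $f_\lambda$ is any global minimizer of
$$\mathcal L_n(f)+\lambda\Omega(f),\qquad \mathcal L_n(f)=\frac1n\sum_i\ell\big(y^if(x^i)\big),\qquad \ell(t)=\log(1+e^{-t}).$$

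Rescaling individual neurons shows that every minimizer is *balanced*, meaning $|a_j|=|\theta_j|$. It also shows that $\Omega(f)$ may be replaced by $\|f\|$ in both problems.

The problem is to determine the rate at which $\operatorname{err}(f_0)$ decreases. Throughout,
$$\beta=\frac{d+2}{3d},\qquad L=\log n.$$
We take $n$ sufficiently large. Positive constants $c,C$, including those in $O(\cdot)$ and $\asymp$, depend only on $d$ and $\Sigma$.

## 3 Maximizing the margin can slow down learning

In §3.1 we show that memorizing the points near the boundary makes the data cheap to fit. In §3.2 we derive the learning curve. In §3.3 we show that weight decay prevents the memorization, and in §3.4 we compare the weights of the two networks.

### 3.1 Separating the margin points is cheap

For the halfspace, the closest sample lies at distance about $1/n$ from the boundary. A multiple of $x_1$ therefore needs norm about $n$ to attain unit margin. A general network needs much less.

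**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, with probability $1-O(1/L)$ there is a network with $y^if(x^i)\ge1$ for all $i$ and $\|f\|\le n^\beta L^d$.*

*Proof Sketch.* Take a clean classifier with slope of order $1/\Delta$. It has slack on all points except the roughly $k=n\Delta$ points within distance $\Delta$ of the boundary. These have spacing $r=k^{-1/(d-1)}$ along the boundary. We separate them by adding a function bounded by one, which the slack of the other points absorbs. This correction costs about $\sqrt k\,r^{-3/2}$. The two costs agree at $\Delta=n^{-\beta}$. Proof in §B.

### 3.2 Failure mode of the max-margin network

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, with probability $1-O(1/L)$ the following hold for every $\lambda\in[0,n^{-2}]$ and every minimizer $f_\lambda$.*

1. ***Lower bound for every boundary.*** $\operatorname{err}(f_\lambda)\ge n^{-\beta}L^{-C}$.
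2. ***Upper bound for every boundary.*** $\operatorname{err}(f_\lambda)\le n^{-\beta+2/(d(d+3))}L^{C}$.
3. ***Matching upper bound for the halfspace.*** *If $y(x)=\operatorname{sign}(x_1)$, then* $\operatorname{err}(f_\lambda)\le n^{-\beta}L^{C}$.

*Proof Sketch.* **(1)** The labels of points very close to $\Sigma$ are random signs, and the network must reproduce them on $\Sigma$ itself. With the norm allowed by Lemma 3.1, it cannot do so using narrow spikes. It is therefore bounded away from zero on a substantial part of $\Sigma$, and it errs on one side of that part. **(2)** This follows from Lemma 3.1 and a covering bound. **(3)** Optimality forces every neuron's contribution to be non-decreasing in $x_1$. It then suffices to cover slices of dimension $d-1$. Proof in §C and §D.

The lower bound does not depend on $d_\parallel$. For the stripe model, $\beta\le1/2$, whereas the exponent predicted in [5] for finite-time training exceeds $2/3$. That prediction therefore cannot extend to the max-margin limit.

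Width matters here. Two neurons suffice to fit the halfspace, and networks of width two have bounded VC dimension. The max-margin network of width two thus has error $O(L/n)$.

### 3.3 Weight decay avoids the failure

**Theorem 3.3.** *Let $y(x)=\operatorname{sign}(x_1)$ and fix $\lambda$ with $n^{-2/3}L^3\le\lambda\le L^{-7}$. Under Assumptions 2.1 and 2.2, with probability $1-O(1/L)$ every minimizer satisfies*
$$\operatorname{err}(f_\lambda)\le C\lambda L^6 .$$
*In particular, $\lambda=n^{-2/3}L^3$ gives error at most $Cn^{-2/3}L^9$.*

*Proof Sketch.* The loss is now carried by a band of width $\eta\asymp\sqrt\lambda$. The chance correlation of any neuron with the labels in this band is at most about $\sqrt{\eta/n}$, which is smaller than $\lambda$. Memorization then costs more than it gains. A neuron-by-neuron version of this comparison shows that $f_\lambda$ is close to $x_1/\eta$ on the band. Proof in §E.

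Together, the two theorems show that lowering the weight decay to zero multiplies the error by at least $n^{(d-2)/(3d)}L^{-C}$.

### 3.4 Implications for feature learning: The weight on irrelevant coordinates

**Definition 3.1 (Irrelevant share).** Let $w_j$ be the block of $\theta_j$ that multiplies the irrelevant coordinates. The irrelevant share of a balanced network is
$$\iota(f)=\frac{\sum_j|w_j|^2}{\sum_j|\theta_j|^2}.$$

Compression by a factor $\sqrt n$, as in [5], corresponds to a share of order $1/n$.

**Theorem 3.4.** *Each of the following holds with probability $1-O(1/L)$.*

1. *In the setting of Theorem 3.2 with $d_\parallel=1$, we have $\iota(f_\lambda)\ge L^{-C}$. Moreover, $n^\beta L^{-C}\le\|f_0\|\le n^\beta L^{d}$.*
2. *In the setting of Theorem 3.3, we have $\iota(f_\lambda)\le C\lambda L^2$.*

*Proof Sketch.* **(1)** On a flat boundary, the nonlinear part of the network depends on the weights $w_j$. If these are small, too few sign patterns are available to fit the random labels. **(2)** The proof of Theorem 3.3 bounds these weights directly. Proof in §C.3 and §E.4.

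## 4 Related work

**Learning curves without a gap.** Paccolat, Spigler and Wyart [7] used scaling arguments to obtain the exponent $(d-1+\xi)/(3d-3+\xi)$ for kernel machines with a cusp of order $\xi\in(0,2)$. The picture of a thin band with a separate tangential length scale is theirs. Our $\beta$ is the formal value of their expression at $\xi=3$, although our norm is not a kernel norm. Petersen and Voigtlaender [8] studied minimax rates over classes of Barron-regular boundaries. Our lower bound concerns one estimator on each fixed boundary.

**Limits of norm minimization.** The closest rigorous result is by Stojanovic, Donhauser and Yang [9]. They proved that the linear maximum $\ell_1$-margin classifier in high dimension does not adapt to sparsity. Its noiseless error is about $n^{-1/3}$, which they attribute to overfitting near the boundary. Our result concerns learned features in fixed dimension, where the exponent depends on $d$. Ardeshir, Hsu and Sanford [10] showed that minimum-norm networks have suboptimal sample complexity, as a function of dimension, for parities. Lyu et al. [11] showed that the max-margin leaky-ReLU network without biases is linear on separable datasets closed under $(x,y)\mapsto(-x,-y)$. In our halfspace model the distribution has this symmetry, but the sample does not.

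**Tools.** We use the zonoid approximation theorem of Matoušek [12], in the form proved by Siegel [13]. Bach [2] applied it to ReLU networks. Lemma B.1 is a version of the Sobolev embedding of Mao, Siegel and Xu [14]. The weight needed for memorization was studied by Bubeck et al. [15]. The argument in §E follows the dual-certificate approach to estimating sparse measures [16].

## 5 Conclusion

The margin-point mechanism of [1] determines the learning curve of the max-margin two-layer network on a halfspace. It operates even when the additional coordinates are independent of the label. In this problem, positive weight decay compresses those coordinates, and the max-margin limit does not.

**Limitations.** The exponent is exact for the halfspace. For other boundaries we leave a window of width $2/(d(d+3))$. We have not optimized logarithmic factors, and we do not treat $d\le3$. All results concern global minimizers, so they neither prove nor refute the prediction of [5] for finite-time gradient descent. We report no experiments.

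## A Notation and Setup

Put $q=d-1$, $\Delta=n^{-\beta}$, $r=n^{-2/(3d)}$ and $k=n\Delta$. Then
$$k=r^{-q},\qquad \Delta^{-2}=kr^{-3},\qquad \Delta^{-2q/(q+3)}=k. \tag{1}$$
Let $R=3\sqrt L$, and let $B_R$ be the centered ball of radius $R$. Gaussian tails give $\mathbb E[|\tilde x|;\,x\notin B_R]\le n^{-4}$. In particular, all samples lie in $B_R$ with probability at least $1-n^{-3}$.

We use three cited facts.

**Fact 1 (Zonoid approximation; [13, Theorem 1]).** For every probability measure $\mu$ on $S^D$ and every $J\ge1$, there is a probability measure $\mu'$ on at most $J$ points such that
$$\sup_{u\in S^D}\Big|\int|\theta\cdot u|\,d(\mu-\mu')(\theta)\Big|\le C_DJ^{-(D+3)/(2D)}.$$

**Fact 2 (Contraction; [17, Theorem 4.12]).** Let $\epsilon_i$ be independent uniform signs, let $T\subset\mathbb R^N$ be bounded, and let $\tau$ be 1-Lipschitz with $\tau(0)=0$. Then
$$\mathbb E\sup_{t\in T}\Big|\sum_i\epsilon_i\tau(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|.$$

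**Fact 3 (Interpolation; [18, Chapters 5 and 6]).** Write $\ell^2(u_i)$ for the sequence space with squared norm $\sum_iu_ic_i^2$. Suppose a linear map has norm at most $K$ both from $\ell^2(u_i)$ to $L^2(\mathbb R^d)$ and from $\ell^2(v_i)$ to the Sobolev space $H^p(\mathbb R^d)$. For $0<\alpha<1$, its norm from $\ell^2(u_i^{1-\alpha}v_i^\alpha)$ to $H^{\alpha p}(\mathbb R^d)$ is at most $C_{d,p,\alpha}K$.

## B Norm Bound: Proof of Lemma 3.1

### B.1 From smooth functions to networks

Let $s=(d+3)/2$.

**Lemma B.1.** *For every real $h\in C_c^\infty(\mathbb R^d)$ and any $n$ points in $B_R$, there is a network of width $n+1$ that agrees with $h$ at these points and has $\|f\|\le CR^{3/2}\|h\|_{H^s}$.*

*Proof.* Fourier inversion in polar coordinates gives
$$h(x)=\int_{S^{d-1}}p_e(e\cdot x)\,de,\qquad p_e(t)=c_d\int_{\mathbb R}\hat h(\tau e)|\tau|^{d-1}\exp(\mathrm i\tau t)\,d\tau .$$
Each $p_e$ is real. By Plancherel's theorem,
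$$\int\|p_e\|_{H^2(\mathbb R)}^2\,de\le C\int|\hat h(\omega)|^2|\omega|^{d-1}(1+|\omega|^2)^2\,d\omega\le C\|h\|_{H^s}^2 .$$
For $|t|\le R$, Taylor's formula reads
$$p_e(t)=p_e(-R)\,\sigma(1)+p_e'(-R)\,\sigma(t+R)+\int_{-R}^Rp_e''(b)\,\sigma(t-b)\,db .$$
Each neuron here has $|\theta|\le2R$, and the coefficients have total variation at most $C\sqrt R\,\|p_e\|_{H^2}$.

Integrating over $e$, we obtain $h(x)=\int_{S^d}\sigma(\theta\cdot\tilde x)\,d\mu(\theta)$ on $B_R$, for a signed measure of total variation $V\le CR^{3/2}\|h\|_{H^s}$. The vector $(h(x^i))_{i\le n}$ therefore lies in the convex hull of the compact set
$$\big\{\pm V\big(\sigma(\theta\cdot\tilde x^i)\big)_{i\le n}:|\theta|=1\big\}\subset\mathbb R^n .$$
Carathéodory's theorem gives a representation with $n+1$ neurons. ∎

### B.2 Perturbing the clean classifier

The signed distance to $\Sigma$ is smooth in a tube of constant width. Composing it with a smooth odd function that equals $\pm1$ outside a smaller interval gives a *clean classifier* $G$. It is bounded together with all its derivatives, and we can arrange that
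$$y(x)G(x)\ge\min\{1,\operatorname{dist}(x,\Sigma)\}.$$

Let $\mathcal B=\{x:\operatorname{dist}(x,\Sigma)\le\Delta\}$. Since $\Sigma_0$ is smooth and compact and Gaussian densities are bounded, for all $x'$ and all $t\le1$,
$$\Pr(x\in\mathcal B)\le C\Delta,\qquad \Pr(x\in\mathcal B,\ |x-x'|\le t)\le C\min(\Delta,t)\,t^{d-1}. \tag{2}$$

Let $S=\{i:x^i\in\mathcal B\}$. For $i\in S$, put
$$t_i=\min\Big\{r,\ \tfrac12\min_{j\in S\setminus\{i\}}|x^i-x^j|\Big\}.$$
Fix a smooth $\chi$ with values in $[0,1]$, supported in the open unit ball and equal to one on $B_{1/2}$. The bumps $\chi_i(x)=\chi((x-x^i)/t_i)$ have disjoint supports. Define
$$\psi=\sum_{i\in S}y^i\chi_i,\qquad h(x)=\frac2\Delta\,G(x)\,\chi\Big(\frac{x}{2R}\Big)+\psi(x).$$
Suppose all samples lie in $B_R$.

**Case 1: Margin points ($i\in S$).** The clean term has the correct sign and $\psi(x^i)=y^i$. Hence $y^ih(x^i)\ge1$.

**Case 2: Other points ($i\notin S$).** The clean term contributes at least 2, and $|\psi|\le1$. Hence $y^ih(x^i)\ge1$.

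**Cost of the perturbation.** Disjointness of the supports gives, for $p=0$ and $p=d+3$,
$$\Big\|\sum_ic_i\chi_i\Big\|_{H^p}^2\le C\sum_ic_i^2\,t_i^{d-2p}.$$
Fact 3 with $\alpha=1/2$ yields $\|\psi\|_{H^s}^2\le C\sum_{i\in S}t_i^{-3}$.

Apply (2) at the dyadic distances $t=2r,r,r/2,\dots$ to get
$$\mathbb E\sum_{i\in S}t_i^{-3}\le Ck\Big(r^{-3}+n\sum_t\min(\Delta,t)\,t^{d-4}\Big)\le Ck\big(r^{-3}+n\Delta r^{d-4}L\big)\le C\Delta^{-2}L .$$
Here we used $d\ge4$ and (1). By Markov's inequality, $\|\psi\|_{H^s}\le L/\Delta$ with probability $1-O(1/L)$.

The clean term has $H^s$ norm at most $CR^{d/2}/\Delta$. Lemma B.1 now gives a network with unit margin and
$$\|f\|\le CR^{3/2}(R^{d/2}+L)/\Delta\le L^d/\Delta .$$
This proves Lemma 3.1. ∎

### B.3 Reduction to a class of networks

Put $\kappa=d+1$ and $M=L^\kappa/\Delta$. Let $\mathcal F$ be the set of networks, of any width, such that
$$\|f\|\le M\qquad\text{and}\qquad y^if(x^i)\ge1\ \text{ for all }i .$$

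**Lemma B.2.** *On the event of Lemma 3.1, every $f_\lambda$ with $0\le\lambda\le n^{-2}$ has a positive multiple in $\mathcal F$.*

*Proof.* For $\lambda=0$, the network $f_0$ itself is in $\mathcal F$. For $\lambda>0$, put $T=\log(1/\lambda)\ge2L$ and $M_0=L^d/\Delta$. The network of Lemma 3.1, multiplied by $T$, has objective at most $e^{-T}+\lambda TM_0\le2\lambda TM_0$.

It follows that $\|f_\lambda\|\le2TM_0$. Since $\beta\le1/2$, it also follows that
$$\ell\big(y^if_\lambda(x^i)\big)\le2nM_0Te^{-T}\le\tfrac12e^{-T/5}\le\ell(T/5).$$
Thus $(5/T)f_\lambda$ has unit margin and norm at most $10M_0\le M$. ∎

Scaling all parameters by a common positive factor preserves the error, the balance and the irrelevant share. It therefore suffices to study $\mathcal F$.

## C Lower Bounds: Proof of Theorems 3.2(1) and 3.4(1)

### C.1 Random labels on the boundary

Choose a smooth chart $\Phi:[-1,1]^q\to\Sigma$, and let $e(z)$ be the unit normal pointing to the positive class. For some constant $\delta_0>0$,
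$$\Psi(u,z)=\Phi(z)+u\,e(z),\qquad |u|\le\delta_0,$$
is a diffeomorphism onto its image, and $y(\Psi(u,z))=\operatorname{sign}(u)$. In these coordinates the input density is at least a constant $c_0>0$.

Let $U=[-1/2,1/2]^q$. We may write the input law as a mixture in which one component, of weight $c_0/M$, is the image under $\Psi$ of the uniform law on $[-\frac1{2M},\frac1{2M}]\times U$. With probability $1-O(1/L)$, the number $N$ of samples from this component satisfies
$$N\asymp n/M=kL^{-\kappa}.$$
Condition on such an $N$, and index these samples by $1,\dots,N$. Their coordinates $z^i$ are independent and uniform on $U$. Their labels are independent uniform signs, independent of the $z^i$.

For a network $f$, write $F=f\circ\Phi$. If $f\in\mathcal F$, the Lipschitz bound gives
$$|f(\Psi(u,z))-F(z)|\le M|u|,\qquad\text{and hence}\qquad y^iF(z^i)\ge\tfrac12\quad(i\le N). \tag{3}$$

### C.2 The labels cannot be fitted by narrow spikes

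Put $t=rL^{-\kappa-1}$. For $v\in\mathbb R^q$ with $|v|\le t$, define
$$D_vF(z)=F(z)-\tfrac12\big(F(z+v)+F(z-v)\big).$$

**Lemma C.1.** *For each $|v|\le t$,*
$$\mathbb E\sup_{\|f\|\le M}\Big|\sum_{i\le N}y^iD_vF(z^i)\Big|\le CN/L .$$

*Proof.* For a unit vector $\theta$, let $h_\theta(z)=\sigma(\theta\cdot(\Phi(z),1))$. This function is bounded and Lipschitz, uniformly in $\theta$. Hence $|D_vh_\theta|\le Ct$.

For a suitable constant $C_1$, the function $h_\theta+C_1|z|^2$ is a maximum of two convex functions. Hence $D_vh_\theta\le C_1t^2$, which implies $|D_vh_\theta|\le2C_1t^2-D_vh_\theta$. Take a fixed smooth $\zeta\ge\mathbf 1_U$ supported in $[-3/4,3/4]^q$. Then
$$\int_U|D_vh_\theta|\le Ct^2-\int\zeta\,D_vh_\theta=Ct^2-\int h_\theta\,D_v\zeta\le C't^2 .$$

The variables $y^iD_vh_\theta(z^i)$ are therefore centered, bounded by $Ct$, and of variance at most $Ct^3$. They are also $C$-Lipschitz in $\theta$. Bernstein's inequality on an $n^{-2}$-net of the unit sphere gives
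$$\mathbb E\sup_{|\theta|=1}\Big|\sum_{i\le N}y^iD_vh_\theta(z^i)\Big|\le C\big(\sqrt{Nt^3L}+tL\big)\le C'\sqrt{Nt^3L},$$
where we used $Nt\ge L$.

By linearity, the supremum over $\|f\|\le M$ is at most $M$ times the supremum over unit neurons. Finally, (1) gives
$$\frac{M\sqrt{Nt^3L}}{N}\asymp L^{\kappa-3(\kappa+1)/2+1/2+\kappa/2}=L^{-1}. \qquad ∎$$

*Proof of Theorem 3.2(1).* Let $\tau$ clip its argument to $[-1/4,1/4]$, and let $v$ be uniform in the ball of radius $t$. Apply Fact 2 conditionally on the $z^i$, use Lemma C.1, and average over $v$. By Markov's inequality, with probability $1-O(1/L)$,
$$\mathbb E_v\sum_{i\le N}y^i\,\tau\big(D_vF(z^i)\big)\le N/8\qquad\text{for all }\|f\|\le M. \tag{4}$$

Call $i$ *crowded* if another $z^j$ lies within distance $2t$ of $z^i$. The expected number of crowded indices is at most $CN^2t^q$, and
$$Nt^q\asymp L^{-\kappa-q(\kappa+1)}.$$
So with probability $1-O(1/L)$ there are at most $N/16$ crowded indices.

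On these events, take any $f\in\mathcal F$ and put
$$W=\{z\in[-1,1]^q:|F(z)|\ge1/4\},\qquad \pi_i=\Pr\nolimits_v(z^i+v\in W).$$
If neither $z^i+v$ nor $z^i-v$ lies in $W$, then (3) shows that the $i$th summand in (4) equals $1/4$. Otherwise it is at least $-1/4$. Its mean is thus at least $1/4-\pi_i$, and (4) gives $\sum_i\pi_i\ge N/8$.

The uncrowded indices contribute at least $N/16$ to this sum, and their balls of radius $t$ are disjoint. Therefore $\operatorname{vol}(W)\ge cNt^q$.

For $z\in W$ and $|u|<1/(4M)$, (3) shows that $f(\Psi(u,z))$ has the sign of $F(z)$. The label is $\operatorname{sign}(u)$, so half of this interval is misclassified. Hence
$$\operatorname{err}(f)\ge\frac{c_0\operatorname{vol}(W)}{4M}\ge c\,n^{-\beta}L^{-2\kappa-q(\kappa+1)}.$$
Lemma B.2 completes the proof. ∎

### C.3 The irrelevant weights must be large

*Proof of Theorem 3.4(1).* Since $d_\parallel=1$, we can take $\Phi(z)=(u_0,z)$ for some $u_0\in\Sigma_0$. Then
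$$F(z)=\sum_ja_j\sigma(w_j\cdot z+b_j)$$
for suitable $b_j$. Put $T(f)=\sum_j|a_j||w_j|$ and $T_0=L^{-\kappa-2}/\Delta$.

Neurons with $|b_j|>\sqrt d\,|w_j|$ are affine on $U$. The remaining neurons form a network on $\mathbb R^q$ of norm at most $CT(f)$. By Lemma D.1 below, networks of norm at most $CT_0$ have a uniform $1/8$-cover on $U$ whose size has logarithm at most
$$CT_0^{2q/(q+3)}L\le CkL^{-\kappa-1}=O(N/L).$$
We used (1) and $2q/(q+3)\ge1$.

Suppose $f\in\mathcal F$ and $T(f)\le T_0$. By (3), the labels $(y^i)_{i\le N}$ are then the strict signs of $\varphi+A$ at the points $z^i$, for a cover element $\varphi$ and an affine function $A$. For each $\varphi$, these sign patterns correspond to cells in an arrangement of $N$ hyperplanes in $\mathbb R^d$. There are at most $(N+1)^d$ such cells.

In total there are $2^{o(N)}$ possible patterns, and they depend only on the $z^i$. The random labels form one of them with probability at most $2^{-N+o(N)}$. Outside this event, every $f\in\mathcal F$ satisfies $\|f\|\ge T(f)>T_0$. With Lemma 3.1, this gives the bounds on $\|f_0\|$.

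If $f$ is balanced, then $\sum_ja_j^2=\sum_j|\theta_j|^2=\|f\|$. The Cauchy–Schwarz inequality gives
$$\iota(f)\ge\frac{T(f)^2}{\|f\|^2}\ge\frac{T_0^2}{M^2}=L^{-4\kappa-4}. \qquad ∎$$

## D Upper Bounds: Proof of Theorem 3.2(2) and (3)

**Lemma D.1.** *Let $D\in\{q,d\}$, $K\ge2$ and $R'\ge1$. Networks on $\mathbb R^D$ of any width with $\|f\|\le K$ have a uniform $1/8$-cover on $B_{R'}$ whose size has logarithm at most*
$$C(KR')^{2D/(D+3)}\log(KR').$$

*Proof.* Since $\sigma(t)=(t+|t|)/2$, we can write
$$2f(x)=\bar\theta\cdot\tilde x+\int|\theta\cdot\tilde x|\,d\mu_+-\int|\theta\cdot\tilde x|\,d\mu_- ,$$
where $|\bar\theta|\le K$ and $\mu_\pm$ are positive measures on $S^D$ of mass at most $K$.

By Fact 1, we may replace each measure by one with $J=\lceil C(KR')^{2D/(D+3)}\rceil$ atoms, changing $f$ by at most $1/16$ on $B_{R'}$. Rounding the $O(J)$ parameters to a grid of mesh $c/(JKR')$ adds at most $1/16$. Counting the grid points proves the claim. ∎

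We also use the following union bound. For a fixed finite family $\mathcal T$ of sets, with probability at least $1-1/n$,
$$\text{every }T\in\mathcal T\text{ containing no sample has }\Pr(T)\le(\log|\mathcal T|+L)/n. \tag{5}$$

*Proof of Theorem 3.2(2).* Apply Lemma D.1 with $D=d$, $K=M$ and $R'=R$. For each cover element $\varphi$, consider the set $\{x\in B_R:y(x)\varphi(x)\le1/2\}$.

If $\varphi$ approximates $f\in\mathcal F$, this set contains every error of $f$ in $B_R$ and contains no sample. By (5),
$$\operatorname{err}(f)\le n^{-1+2d\beta/(d+3)}L^C .$$
The exponent equals $-(d+5)/(3d+9)=-\beta+2/(d(d+3))$. ∎

For the rest of the paper, $y(x)=\operatorname{sign}(x_1)$ and $x=(x_1,z)$.

**Lemma D.2 (Monotonicity).** *For every $\lambda\ge0$, every minimizer $f_\lambda$ is non-decreasing in $x_1$.*

*Proof.* Consider $y(x)\,a_j\sigma(\theta_j\cdot\tilde x)$ as a function of the first weight $\theta_{j,1}$. Since $y(x)x_1\ge0$, it is non-decreasing if $a_j>0$ and non-increasing if $a_j<0$.

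If $a_j\theta_{j,1}<0$, replacing $\theta_{j,1}$ by zero therefore decreases none of the values $y^if(x^i)$. It strictly decreases $\Omega(f)$, which contradicts optimality. So $a_j\theta_{j,1}\ge0$ for all $j$. ∎

*Proof of Theorem 3.2(3).* By Lemmas B.2 and D.2, it suffices to treat $f\in\mathcal F$ that are non-decreasing in $x_1$. For $|u|\le R$, the slice $f(u,\cdot)$ is a network on $\mathbb R^q$ of norm at most $2RM$. By Lemma D.1 and (1), these slices have a $1/8$-cover on $\{|z|\le R\}$ whose size has logarithm at most $kL^C$.

For each cover element $\varphi$, put $Z_\varphi=\{z:|z|\le R,\ \varphi(z)\le1/2\}$. Apply (5) to the sets $(0,u]\times Z_\varphi$, where $u$ ranges over the $O(L)$ values $\Delta,2\Delta,4\Delta,\dots$ not exceeding $R$.

Fix such a $u$, and let $\varphi$ approximate $f(u,\cdot)$. A sample with $0<x_1^i\le u$ satisfies $f(u,z^i)\ge f(x^i)\ge1$. Hence $(0,u]\times Z_\varphi$ contains no sample, and its probability is at most $kL^C/n=\Delta L^C$.

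An error $x\in B_R$ with $u<x_1\le2u$ satisfies $f(u,z)\le f(x)\le0$. It therefore lies in $(u,2u]\times Z_\varphi$. This set is no more probable than $(0,u]\times Z_\varphi$, because the Gaussian density decreases on $(0,\infty)$.

Sum over $u$ and argue symmetrically for $x_1<0$. The remaining region, where $|x_1|\le\Delta$ or $x\notin B_R$, has probability $O(\Delta)$. This gives $\operatorname{err}(f)\le\Delta L^C$. ∎

## E Weight Decay: Proof of Theorems 3.3 and 3.4(2)

### E.1 Setup

Choose $\eta>0$ so that
$$\lambda=\mathbb E\big[\rho\,|x_1|\big],\qquad \rho=\rho(x_1)=\frac1{1+e^{|x_1|/\eta}} .$$
This expectation is continuous in $\eta$ and of order $\eta^2$ as $\eta\to0$. So $\eta$ exists, and
$$\lambda\asymp\eta^2,\qquad n\eta^3\ge cL^{9/2},\qquad \eta\le CL^{-7/2}. \tag{6}$$
We will use the elementary bounds $\mathbb E\rho\le C\eta$, $\mathbb E[\rho x_1^2]\le C\eta^3$ and $\rho x_1^2\le C\eta^2$.

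Put $g(x)=x_1/\eta$, so that $\ell'(yg)=-\rho$. Let $\mathbb E_n$ denote the sample mean, and define
$$\nu(h)=(\mathbb E_n-\mathbb E)[\rho\,y\,h],\qquad \varepsilon=\eta^2/L .$$

Let $\phi$ be the standard normal density. Define a probability measure $Q$ under which $z$ is standard Gaussian and, independently, $x_1$ has density
$$u\mapsto\lambda^{-1}\int_{|u|}^\infty\rho(v)\phi(v)\,dv .$$
Writing $h(v,z)-h(-v,z)$ as the integral of $\partial_1h$ gives, for Lipschitz $h$,
$$\mathbb E[\rho\,y\,h]=\lambda\,\mathbb E_Q[\partial_1h]. \tag{7}$$
For $|u|\le R$, the function $\rho\phi$ changes by at most a constant factor on $[|u|,|u|+\eta]$. Consequently, for every event $E$,
$$\mathbb E[\rho;\,E\cap B_R]\le C\eta\,Q(E),\qquad\text{and}\qquad Q(x_1\ge\eta)=Q(x_1\le-\eta)\ge c. \tag{8}$$

For a unit vector $\theta=(\theta_1,\omega)$, where $\omega$ multiplies $(z,1)$, define its *defect*
$$\gamma(\theta)=1-|\theta_1|\,Q(\theta\cdot\tilde x>0)+\eta^2 .$$
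Since $1-|\theta_1|\ge|\omega|^2/2$,
$$\gamma(\theta)\ge\max\big\{\eta^2,\ |\omega|^2/2,\ Q(\theta\cdot\tilde x\le0)\big\}. \tag{9}$$

Write $\bar\sigma_\theta(x)=\sigma(-\theta\cdot\tilde x)$, so that $\sigma(\theta\cdot\tilde x)=\theta\cdot\tilde x+\bar\sigma_\theta(x)$. For an affine function $A$, let $|A|_*$ be the Euclidean norm of its coefficients in the basis $(x_1/\eta,z,1)$.

### E.2 Sampling noise is controlled by the defect

**Lemma E.1.** *With probability $1-O(1/L)$, the following hold for all affine $A$ and all unit $\theta$.*

- *(a)* $\mathcal L_n(g)\le C\eta$ *and* $\mathbb E_n[\mathbf 1\{|x_1|\le\eta\}]\le C\eta$.
- *(b)* $|\nu(A)|\le\varepsilon|A|_*$ *and* $\mathbb E_n[|A|;\,|x_1|\le\eta]\ge c\eta|A|_*$.
- *(c)* $|\nu(\bar\sigma_\theta)|\le\varepsilon\gamma(\theta)$ *and* $\mathbb E_n[\rho\bar\sigma_\theta]\le CR\eta\,\gamma(\theta)$.

*Proof.* **(a)** In both averages, the summands have first and second moments $O(\eta)$. Chebyshev's inequality applies.

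**(b)** Each coordinate of $\rho y\,(x_1/\eta,z,1)$ has second moment $O(\eta)$. By (6), the first claim fails with probability $O(\eta/(n\varepsilon^2))=O(L^{-5/2})$.

For the second claim, condition on $|x_1|\le\eta$. The vector $(x_1/\eta,z,1)$ then has bounded second moment, and $x_1/\eta$ has density bounded below on $[-1,1]$. The conditional mean of $|A|$ is therefore at least $c|A|_*$. Apply Chebyshev's inequality to the number of samples in the band, to the mean length of their vectors, and to the members of a sufficiently fine fixed net of $\{|A|_*=1\}$. This proves the claim with failure probability $O(1/(n\eta))$.

**(c)** Fix $\theta$ and write $\gamma=\gamma(\theta)$. On $B_R$,
$$\bar\sigma_\theta\le(|x_1|+2R|\omega|)\,\mathbf 1\{\theta\cdot\tilde x\le0\}.$$
By (9), this gives $\rho\bar\sigma_\theta^2\le CR^2\gamma$ on $B_R$. Let $X=\rho\bar\sigma_\theta\mathbf 1_{B_R}$. Using (8) and (9), we obtain
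$$X\le CR\sqrt\gamma\le CR\gamma/\eta,\qquad \mathbb EX^2\le CR^2\eta\gamma^2 .$$
The Cauchy–Schwarz inequality gives
$$\mathbb EX\le\big(\mathbb E[\rho(|x_1|+2R|\omega|)^2]\big)^{1/2}(C\eta\gamma)^{1/2}\le CR\eta\gamma .$$

Apply Bernstein's inequality to $X$ and $yX$. Except with probability $n^{-3d-1}$, both sample means differ from their expectations by at most
$$CR\gamma\Big(\sqrt{\eta L/n}+\frac{L}{\eta n}\Big)\le C\eta^2L^{-5/4}\gamma\le\varepsilon\gamma/4 ,$$
where we used (6).

Partition the unit sphere into $O(n^{3d})$ cells of diameter at most $n^{-3}$. In each cell, choose a point whose defect is at most twice the infimum over the cell. Take a union bound over these points, and require all samples to lie in $B_R$.

Moving $\theta$ within a cell and removing the truncation change the quantities in (c) by $O(Rn^{-3})$. This is $o(\varepsilon\eta^2)$, and $\gamma\ge\eta^2$. Hence (c) holds for every $\theta$. ∎

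### E.3 The minimizer is nearly linear on the band

Work on the event of Lemma E.1, and let $f=f_\lambda$. Compare it with the two-neuron network
$$f^*(x)=\frac{\sigma(x_1+\eta L)-\sigma(-x_1+\eta L)}{2\eta}.$$
This network equals $g$ when $|x_1|\le\eta L$, and $yf^*\ge L$ elsewhere. Also $\|f^*\|\le1/\eta+\eta L^2/2$. Since $\ell(L)\le1/n\le\eta^3$, optimality gives
$$\mathcal L_n(f)+\lambda\|f\|\le\mathcal L_n(g)+\lambda/\eta+CL^2\eta^3. \tag{10}$$
By Lemma E.1(a), it follows that $\|f\|\le C/\eta$.

Discard zero neurons and rescale the others so that $|\theta_j|=1$. Put
$$\Gamma=\sum_j|a_j|\gamma(\theta_j),\qquad \bar f=\sum_ja_j\bar\sigma_{\theta_j}.$$
Then $f-g=A+\bar f$ for an affine function $A$. By (7),
$$\mathbb E[\rho yg]=\lambda/\eta,\qquad \mathbb E[\rho yf]\le\lambda(1+\eta^2)\|f\|-\lambda\Gamma .$$

Define the convexity remainder
$$\mathcal R=\mathbb E_n\big[\ell(yf)-\ell(yg)+\rho y(f-g)\big].$$
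Every summand is non-negative. Substituting into (10), and using $\lambda\eta^2\|f\|\le C\eta^3$ and Lemma E.1, gives
$$\mathcal R+\lambda\Gamma\le\nu(f-g)+CL^2\eta^3\le\varepsilon|A|_*+\varepsilon\Gamma+CL^2\eta^3. \tag{11}$$

We next bound $\mathcal R$ from below. If $|x_1|\le\eta$, then $yg\in[0,1]$ and $\rho\ge1/4$. Since $\ell$ is convex and $\ell''\ge c$ on $[-1,2]$, the summand at such a point is at least
$$c\min\{|f-g|^2,|f-g|\}\ge c\big(\delta|f-g|-\delta^2\big)\qquad\text{for every }\delta\in(0,1).$$
Using $|f-g|\ge|A|-|\bar f|$ and Lemma E.1, we get
$$\mathcal R\ge c_1\delta\eta|A|_*-C\delta R\eta\,\Gamma-C\delta^2\eta .$$

Choose $\delta=2\varepsilon/(c_1\eta)$, which is less than one. Combining this with (11),
$$\varepsilon|A|_*+(\lambda-CR\varepsilon)\Gamma\le CL^2\eta^3 .$$
Since $R\varepsilon=3\eta^2/\sqrt L=o(\lambda)$, we conclude that
$$|A|_*\le CL^3\eta,\qquad \Gamma\le CL^2\eta. \tag{12}$$

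### E.4 Test error and irrelevant share

*Proof of Theorem 3.3.* Put
$$b(z)=\sup_{|x_1|\le\eta}|f(x_1,z)-g(x_1,z)|,$$
and let $\|\cdot\|_2$ denote the Gaussian $L^2$ norm restricted to $|z|\le R$.

For a unit $\theta$, the function $\sup_{|x_1|\le\eta}\bar\sigma_\theta(x_1,z)$ is at most $\eta+2R|\omega|$ on this region. It is non-zero only if $\omega\cdot(z,1)<\eta|\theta_1|$. For such $z$, we have $\theta\cdot\tilde x\le0$ on one of the half-lines $x_1\ge\eta$ or $x_1\le-\eta$. By (8) and (9), these $z$ have probability at most $C\gamma(\theta)$. Hence
$$\Big\|\sup_{|x_1|\le\eta}\bar\sigma_\theta\Big\|_2\le C(\eta+R|\omega|)\sqrt{\gamma(\theta)}\le CR\gamma(\theta).$$
The triangle inequality and (12) now give
$$\|b\|_2\le C(|A|_*+R\Gamma)\le CL^3\eta .$$

If $b(z)<1$, then $f(-\eta,z)<0<f(\eta,z)$. By Lemma D.2, every error with this value of $z$ has $|x_1|\le\eta$. Within that band, an error requires $|x_1|\le\eta\,b(z)$. The set of $z$ with $|z|\le R$ and $b(z)\ge1$ has probability at most $\|b\|_2^2$. Therefore
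$$\operatorname{err}(f)\le\Pr(|z|>R)+\|b\|_2^2+\eta\|b\|_2\le CL^6\eta^2\le C'\lambda L^6. \qquad ∎$$

*Proof of Theorem 3.4(2).* By (6), $\|b\|_2=o(1)$, so some $z$ has $b(z)\le1/2$. For this $z$, we have $f(\eta,z)-f(-\eta,z)\ge1$. The Lipschitz bound gives $\|f\|\ge1/(2\eta)$.

In the balanced parameters, the denominator of $\iota(f)$ equals $\|f\|$. Its numerator equals $\sum_j|a_j||w_j|^2$ in the normalization $|\theta_j|=1$, and this is at most $2\Gamma$ by (9). Thus (12) gives
$$\iota(f)\le4\eta\Gamma\le C\lambda L^2. \qquad ∎$$
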